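# The exact threshold for uniform consistency of fully grown honest forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honest regression forests are studied whose trees halve each node along the best of a random set of coordinates, as judged by the CART criterion, until a leaf holds a bounded number of observations on average. No such tree is consistent. Necessary and sufficient conditions on the subsample size $m$ and the number of trees $B$ are obtained for the forest to be uniformly consistent, weakly or strongly. For sub-Gaussian errors in any dimension $d\ge2$, the conditions are $m=o(n/(\log n)^{3/4})$ and $B\gg\log n+(\log n)^{3/2}/\log(en/m)$. The forest thus passes the barrier $n/\log n$, which is binding in dimension one and for leaves of a fixed shape. For all sub-Weibull tails of order greater than one, the order of the stochastic sup-norm error is determined, up to a power of $\log\log n$ in one of its four terms. The main step shows that, conditionally on the data and simultaneously at all points, the shape of a greedily chosen leaf spreads like a random walk.

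## 1 Introduction

Random forests [6] are normally built from very deep trees. Each tree is inconsistent, and accuracy has to come from averaging. In mean square, this effect has been studied in several models. Lin and Jeon [12] related it to nearest neighbours. For non-adaptive centered forests, Biau [4] found that averaging over leaf shapes reduces the variance by a logarithmic factor, which Klusowski [11] sharpened. Scornet, Biau and Vert [17] proved $L^2$ consistency of fully grown CART forests in Gaussian additive models when $m\log n/n\to0$, under an additional dependence condition. Without subsampling, deep forests with one covariate are inconsistent [8].

A second line of work concerns *honest* trees, which place splits and estimate leaf values on different observations. Wager and Athey [18] established pointwise asymptotic normality for subsampled honest forests. Our starting point is the paper of Bladt and Lemvig [5]. They prove uniform consistency of single honest trees with large leaves, and they introduce a double bootstrap that resamples the two parts of the data separately. They also observe that a centered tree can retain a branch on which some coordinate is never split, and they leave uniform consistency under the bootstrap open. Their forests inherit consistency from the individual trees, an approach that cannot reach fully grown trees.

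Other sup-norm guarantees likewise let the leaves grow [3, 19, 20], as do the uniform rates and confidence bands of Neumeyer, Rabe and Trabs [15] for non-adaptive centered forests. Negative results for CART are given in [7]. For bounded leaves, the available tool is the theory of U-statistics. Hoeffding's inequality [10] bounds the fluctuation of an infinite subsampled forest at polynomially many points by $\sqrt{m\log n/n}$. Ritzwoller and Syrgkanis [16] obtain the correct variance in the leading term, with a remainder of order $(m/n)\log^2n$. Neither bound goes beyond $m=n/\log n$.

In this paper we determine when a fully grown honest forest is uniformly consistent. We use the double bootstrap and the centered splits of [5], but the split coordinate is chosen greedily from the responses. We obtain (i) the exact threshold for the subsample size, (ii) the exact number of trees required, and (iii) nearly matching upper and lower bounds for the error. No structural assumption is made on the regression function. To our knowledge, the thresholds are new even for non-adaptive centered forests.

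The exponent $3/4$ has a simple origin. The logarithmic side lengths of the leaves around a point fluctuate by $\sqrt{\log n}$, so most of these leaves share a cube that is smaller than a leaf by a factor $e^{-C\sqrt{\log n}}$. Some such cubes contain about $\sqrt{\log n}$ observations whose Gaussian errors all exceed $(\log n)^{1/4}$. Each has weight of order $m/n$, which produces an error of order $(m/n)(\log n)^{3/4}$.

The difficulty is to prove that nothing worse occurs. All trees resample the same data, and at exceptional points those data could steer them towards the same leaf. We exclude this by using the fact that the CART criterion is an *even* function of the noise. The common data then influence a split at order $m/n$ rather than $\sqrt{m/n}$.

Section 2 gives the assumptions and describes the leaf of a single tree, the key result being Proposition 2.3. Section 3 treats forests. Theorems 3.2 and 3.3 give the upper and lower bounds, and Theorem 3.4 characterises uniform consistency. Proofs are in Section 4, open questions in Section 5, and standard auxiliary facts in Appendix A.

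## 2 The leaf of a single tree

### 2.1 Assumptions

We observe two independent samples $\mathcal I$ and $\mathcal J$, each consisting of $n$ iid copies of $(X,Y)$. Put $\mu(x)=\mathbb E[Y\mid X=x]$, $\varepsilon=Y-\mu(X)$ and $\sigma^2(x)=\mathbb E[\varepsilon^2\mid X=x]$. Fix $p\in(1,\infty)$.

**Assumption 1 (Data).** The covariate $X\in[0,1]^d$ has a density $f$. The functions $f,\mu,\sigma^2$ are Hölder continuous, and $f$ and $\sigma^2$ are bounded away from zero. For some $c_0>0$, $\mathbb E[\exp(c_0|\varepsilon|^p)\mid X]\le2$.

**Assumption 2 (Honest greedy centered trees).** A tree makes $m$ draws with replacement from $\mathcal J$ and, independently, $m$ draws with replacement from $\mathcal I$. It is grown to depth $s$ as follows.

1. Each node receives an independent list of candidate coordinates. The list is an initial segment of a uniformly random permutation of $\{1,\dots,d\}$. Its length is independent of the permutation, has a fixed law on $\{1,\dots,d\}$, and equals one with positive probability.
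2. The node is halved along the candidate that maximises
$$\frac{N_LN_R}{N_L+N_R}(\bar Y_L-\bar Y_R)^2.\tag{1}$$
The counts and means refer to the $\mathcal J$-draws in the two halves. The criterion is zero if a half is empty, and ties go to the earlier candidate.

The prediction $T(x)$ is the mean response of the $N(x)$ draws from $\mathcal I$ that lie in the leaf $L(x)$ of $x$. It is zero if $N(x)=0$.

The first condition implies the random-split property used in [5, 18]. It holds for the Poisson number of candidates in [1]. Lists that always have length one give the non-adaptive centered tree.

**Assumption 3 (Fully grown trees).** For fixed $\beta,k_0,k_1>0$, we have $n^\beta\le m\le n$ and $k_0\le m2^{-s}\le k_1$.

Throughout, $\lambda$ is Lebesgue measure and
$$\rho=m/n,\qquad \ell=\log n,\qquad\Lambda=(\log\ell)^2 .$$
Thus $s\asymp\ell$. We always take $n$ large. A bound holds *with overwhelming probability* (w.o.p.) if, for every $A>0$, it holds with probability at least $1-n^{-A}$. The positive constants $c,C$ and those implied by $\lesssim$ may depend on $A$ and on the model, but not on $n$, $x$ or the number of trees. Exponents in factors $\Lambda^C$ depend only on $d$.

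### 2.2 Greedy splitting as a perturbed random walk

Fix $x$. For $\kappa\in\mathbb N_0^d$, let $A_\kappa$ be the dyadic box containing $x$ with side lengths $2^{-\kappa_j}$. We call $\kappa$ its *shape*. For integer vectors, $|\cdot|$ denotes the $\ell^1$ norm. Then
$$\lambda(A_\kappa\cap A_{\kappa'})=\sqrt{\lambda(A_\kappa)\lambda(A_{\kappa'})}\;2^{-|\kappa-\kappa'|/2}.\tag{2}$$
Let $\kappa(t)$ be the shape of the node containing $x$ at depth $t$. Its steps are unit vectors $e_j$. The sample $\mathcal J$ acts on this walk mainly through
$$\xi(\kappa)=\big(n\lambda(A_\kappa)\big)^{-1/2}\sum_{i\in\mathcal J}\varepsilon_i1\{X_i\in A_\kappa\}.$$

**Lemma 2.1 (Large standardised sums).** Under Assumptions 1 and 3, w.o.p.
$$\sum_{|\kappa|\le s-\Lambda^2/2}\xi(\kappa)^2\,1\{\xi(\kappa)^2>\Lambda\}\lesssim\ell .$$

The lists met along the path of $x$ are iid and independent of the data and the draws. Divide the depths into consecutive groups of $d+1$. A group is a *reset* if all its lists have length one and the first $d$ of them are distinct. The depth reached at the end of a reset is a *reset time*. Groups are resets independently, with a fixed positive probability. Regeneration through steps that ignore the environment is an idea from the theory of random walks in random environments; see Comets and Zeitouni [9].

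For a small $c_1>0$, at least $c_1s$ resets occur before depth $s/2$, except with probability $n^{-c}$. Every reset halves every side. On this event, therefore,
$$f,\ \mu\text{ and }\sigma^2\text{ oscillate by }O(2^{-c_2s})\text{ on }A_{\kappa(t)}\text{ for all }t\ge s/2,\tag{3}$$
for some $c_2\in(0,1/2]$. Let $t_1<\dots<t_r$ be the reset times in $[(1-c_2)s,\ s-\Lambda^2]$. We call the pattern of resets *regular* if the preceding event holds and
$$r\ge c_3\ell,\qquad t_{i+1}-t_i\le\Lambda\ \ (i<r),\qquad t_r\ge s-2\Lambda^2 .$$
For small $c_3>0$, the pattern is regular with probability $1-o(\ell^{-d})$.

Let $\pi_i$ be the law of $\kappa(t_i)$ given $\mathcal J$ and the pattern. If $Q(\kappa,\cdot)$ is a law of increments, $\pi_iQ$ denotes the law of $\kappa+\delta$, where $\kappa\sim\pi_i$ and $\delta\sim Q(\kappa,\cdot)$.

**Lemma 2.2 (Transitions between resets).** Let Assumptions 1–3 hold and put $\zeta=\Lambda^{d+2}\rho$. W.o.p., $\mathcal J$ is such that the following holds for every regular pattern. There are numbers $\chi(\kappa)\ge0$ and, for $i<r$, probability laws $\nu_i$ and $Q_i(\kappa,\cdot)$ on $\{\delta\in\mathbb N_0^d:|\delta|=t_{i+1}-t_i\}$ such that:

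(i) $\nu_i$ has the uniform law on $\{e_1,\dots,e_d\}$ as a convolution factor;

(ii) $\|\pi_{i+1}-\pi_iQ_i\|_1\le e^{-\Lambda}$;

(iii) $\|Q_i(\kappa,\cdot)-\nu_i\|_1\le\zeta+\chi(\kappa)$, and $\sum_\kappa\chi(\kappa)\le\zeta\ell$.

### 2.3 The shape of a leaf

Let $\pi$ be the law of $\kappa(s)$ given $\mathcal J$. This is the distribution of leaf shapes across the trees of a forest. We describe it under the condition
$$d\ge2\quad\text{and}\quad\rho\le\ell^{-(p+1)/(2p)}.\tag{4}$$

**Proposition 2.3 (Conditional spread of the leaf shape).** Under Assumptions 1–3 and (4), w.o.p. $\pi=\pi'+\pi''$, where $\pi',\pi''$ are non-negative measures depending only on $\mathcal J$, and:

(i) $\pi''$ has total mass at most $\eta:=\Lambda^C\rho\sqrt\ell+\ell^{-d}$;

(ii) $\max_\kappa\pi'(\kappa)\le\alpha:=\Lambda^C(\ell^{-(d-1)/2}+\rho)$;

(iii) $\pi'\{\kappa:\kappa_1\in I\}\lesssim(|I|+\Lambda^2)/\sqrt\ell$ for every interval $I$ of length $|I|$.

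For the lower bounds we need to know that the spread is no larger than $\sqrt\ell$. This requires no restriction on $\rho$.

**Lemma 2.4 (Tightness of the leaf shape).** Let Assumption 2 hold, let $X$ be uniform, and let $Y$ be independent of $X$. Then $\mathbb E[(\kappa_j(s)-s/d)^2]\lesssim s$ for every $j$.

## 3 Bootstrapping and random forests

### 3.1 The forest and its weights

Grow $B=B_n$ trees independently given the data. At each point, average those whose leaf is not empty:
$$\mathrm{RF}(x)=\frac{\sum_{b=1}^BT_b(x)}{\sum_{b=1}^B1\{N_b(x)>0\}},\qquad 0/0:=0 .$$
If $W_i$ is the number of times that a tree draws $i\in\mathcal I$, the mean weight of this observation is
$$w_i=\mathbb E\Big[\frac{W_i1\{X_i\in L(x)\}}{N(x)}\ \Big|\ \mathcal I,\mathcal J\Big].$$
These weights do not depend on the responses in $\mathcal I$. They satisfy $w_i\le\rho$ and $\sum_iw_i\le1$.

Four quantities govern the error:
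$$R_1=\rho\,\ell^{\frac{p+1}{2p}},\qquad R_2=\sqrt{\rho\,\ell^{\frac{3-d}2}},\qquad R_3=\sqrt{\frac\ell B},\qquad R_4=\frac{\ell^{1+1/p}}{B\log(e/\rho)} .$$
The first comes from clusters of large errors, and the second from ordinary noise averaged over all typical shapes. The third is the usual Monte Carlo error. The fourth comes from a single large error that is drawn by unusually many trees. Write $R=R_1+R_2+R_3+R_4$.

**Proposition 3.1 (Concentration of forest averages).** Let Assumptions 1–3 and (4) hold, and fix $\bar p\in[p,\infty)$. Let $Z$ be a function of $(X,Y)$ with $\mathbb E[\exp(|Z/M|^{\bar p})\mid X]\le2$, where $Z$ and $M$ may depend on $n$. Then w.o.p.
$$\Big|\sum_{i\in\mathcal I}w_i\big(Z_i-\mathbb E[Z_i\mid X_i]\big)\Big|\lesssim M\,\Gamma(\bar p),\qquad\Gamma(\bar p):=\rho\,\ell^{\frac{\bar p+1}{2\bar p}}+\Lambda^CR_2 .$$

### 3.2 Uniform rates

**Theorem 3.2 (Upper bound).** Let $d\ge2$, let Assumptions 1–3 hold, and suppose $R\to0$. Then w.o.p.
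$$\sup_{x\in[0,1]^d}|\mathrm{RF}(x)-\mu(x)|\lesssim R_1+(\log\log n)^CR_2+R_3+R_4+n^{-c}.$$

A *pure noise model* is a distribution satisfying Assumption 1 in which $X$ is uniform, $Y$ is symmetric and independent of $X$, and $\mathbb P(Y>t)\ge c\exp(-Ct^p)$ for $t\ge0$. Centered Gaussian responses are an example with $p=2$.

**Theorem 3.3 (Lower bound).** Let $d\ge1$ and let Assumptions 2 and 3 hold. In every pure noise model there is $c>0$ such that, for all large $n$,
$$\mathbb P\Big(\sup_{x\in[0,1]^d}|\mathrm{RF}(x)-\mu(x)|\ge c\min\{1,R\}\Big)\ge c .$$

### 3.3 Uniform consistency

**Theorem 3.4 (Characterisation of uniform consistency).** Let $d\ge2$ and $1<p<\infty$, and let Assumptions 2 and 3 hold. The following are equivalent.

(i) For every distribution satisfying Assumption 1, $\sup_x|\mathrm{RF}(x)-\mu(x)|\to0$ in probability.

(ii) For every such distribution, the convergence holds almost surely.

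(iii) The subsample size and the number of trees satisfy
$$\frac mn(\log n)^{\frac{p+1}{2p}}\to0,\qquad\frac B{\log n}\to\infty,\qquad\frac{B\log(en/m)}{(\log n)^{1+1/p}}\to\infty .$$

**Example 3.5 (Gaussian tails).** Let $p=2$. If $m\asymp n^\beta$ with $\beta<1$, the condition is $B\gg\log n$. If $m\asymp n/(\log n)^a$ with $a>0$, it is $a>3/4$ together with $B\gg(\log n)^{3/2}/\log\log n$. For $3/4<a<1$ and $B\ge(\log n)^3$, the upper and lower bounds are both of order $(\log n)^{3/4-a}$.

**Remark 3.6 (Leaves of a fixed shape).** For $d=1$ we have $R_2=\sqrt{m\log n/n}$, so $m=o(n/\log n)$ is necessary. The same is true in any dimension if the coordinates are split in rotation, because Step 1 of the proof of Theorem 3.3 then applies with a single shape. The gain in Theorem 3.4 therefore comes from the variety of leaf shapes.

## 4 Proofs

### 4.1 Proofs for Section 2

**Proof of Lemma 2.1.** Let $E$ be a set of $j$ shapes with $|\kappa|\le s-\Lambda^2/2$, and let $a\in\mathbb R^E$ be a Euclidean unit vector. Then $\sum_\kappa a_\kappa\xi(\kappa)=\sum_ig(X_i)\varepsilon_i$, where $g=\sum_\kappa a_\kappa(n\lambda(A_\kappa))^{-1/2}1_{A_\kappa}$. The matrix $(2^{-|\kappa-\kappa'|/2})$ has bounded row sums, so (2) gives $n\mathbb E[g(X)^2]\lesssim1$. Moreover $\|g\|_\infty\lesssim\ell^{d/2}2^{-\Lambda^2/4}$. By Bernstein's inequality,
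$$\mathbb P\Big(\sum_\kappa a_\kappa\xi(\kappa)>t\Big)\le e^{-ct^2},\qquad 0\le t\le\ell^{d+1}.$$
There are at most $(s+1)^{dj}$ choices of $E$, and the unit sphere of $\mathbb R^E$ has a $1/2$-net with at most $5^j$ points. Hence w.o.p.
$$\sum_{\kappa\in E}\xi(\kappa)^2\le C(\ell+\#E\cdot\log\ell)$$
for all $E$ simultaneously. Take $E=\{\kappa:\xi(\kappa)^2>\Lambda\}$. Since $C\log\ell\le\Lambda/2$, the second term is absorbed by the left-hand side. ∎

**Proof of Lemma 2.2.** Put $\omega=2^{-\Lambda^2/8}$. For any fixed $C$, we have $\ell^C\le e^\Lambda$ and $e^{C\Lambda}\omega^{1/2}\le e^{-\Lambda}$ for large $n$.

*Step 1: The event for $\mathcal J$.* Take $|\kappa|\le s-\Lambda^2$ and an integer $\tau\le\Lambda$. Partition $A_\kappa$ into the *atoms*
$$D_a=A_{\kappa+a}\setminus\bigcup_{j:\,a_j<\tau}A_{\kappa+a+e_j},\qquad a\in\{0,\dots,\tau\}^d .$$
Their relative volumes $u_a=\lambda(D_a)/\lambda(A_\kappa)\ge2^{-d\Lambda}$ do not depend on $\kappa$, and $m\lambda(D_a)\gtrsim2^{\Lambda^2/2}$.

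Over all $\kappa$ and $\tau$ there are at most $\ell^C$ atoms. W.o.p. $\max_i|\varepsilon_i|\le\ell$. By Bernstein's inequality after truncation at $\ell$, w.o.p. each sum $\sum_{X_i\in D_a}\varepsilon_i^k$, $k=0,1,2$, is within $\omega n\lambda(D_a)$ of its expectation. Fix a sample $\mathcal J$ that has these properties and satisfies Lemma 2.1.

Fix also a regular pattern, an index $i<r$ and a shape $\kappa$ with $\pi_i(\kappa)>0$. Write $A=A_\kappa$ and $\tau=t_{i+1}-t_i$. Let $n_A$ and $\bar Y$ be the number and the mean response of the $\mathcal J$-observations in $A$. The number $N$ of draws in $A$ lies in $[\rho n_A/2,2\rho n_A]$ except with probability at most $\omega$.

Condition on all lists, on which draws fall in $A$, and on the values of the other draws, with $N$ in this range. The $N$ draws in $A$ are then iid and uniform on the $\mathcal J$-observations in $A$. Let $S$ be the sum of their responses.

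*Step 2: The past depends on these draws only through $S$.* Every list of length greater than one before depth $t_i$ precedes a reset that ends at $t_i$. On a path that reaches $A$, the corresponding node thus has a shape $\kappa'$ with $\kappa'_j<\kappa_j$ for all $j$. For every candidate at this node, $A$ lies within one of the two halves. Hence (1) is a polynomial of degree at most two in $S$.

The event $\{\kappa(t_i)=\kappa\}$ is therefore determined by the signs of at most $d^2(s+1)^d$ such polynomials. It has the form $\{S\in\mathcal S\}$, where $\mathcal S$ is a disjoint union of $O(\ell^d)$ intervals, possibly degenerate.

*Step 3: Gaussian approximation.* For one draw $(X,Y)$ in $A$, define the vector $U$ by
$$U_a=\frac{(Y-\bar Y)1\{X\in D_a\}}{\sigma(x)\sqrt{u_a}} .$$
Let $G$ be the sum of these $N$ vectors divided by $\sqrt N$. Then $S$ is an affine function of $\langle G,v_0\rangle$, where $v_0=(\sqrt{u_a})_a$. By Step 1 and (3), the covariance matrix of $U$ is within $O(\omega)$ of the identity in operator norm, and $\|U\|_2\le e^{C\Lambda}$.

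The contribution of $\mu$ to the mean of $G$ has norm $O(\sqrt N2^{-c_2s})=O(2^{-c_2s/2})\le\omega$. The remaining part of the mean is the vector $h$ with
$$h_a=\frac{\sqrt N}{n_A\sigma(x)\sqrt{u_a}}\sum_{X_k\in D_a}(\varepsilon_k-\bar\varepsilon),$$
where $\bar\varepsilon$ is the mean error in $A$. By inclusion–exclusion, $1_{D_a}$ is a signed sum of at most $2^d$ indicators of boxes $A_{\kappa'}$ whose volumes are comparable to $\lambda(D_a)$. Each box occurs for at most $2^d$ atoms. Since $N\le2\rho n_A$, it follows that
$$\|h\|_2^2\lesssim\rho\sum_{\kappa'\in\kappa+\{0,\dots,\tau\}^d}\xi(\kappa')^2 .\tag{5}$$

Let $g$ be a standard Gaussian vector. Apply Lemma A.1, and use Pinsker's inequality to adjust the Gaussian mean and covariance. For every convex set $H$, this gives
$$|\mathbb P(G\in H)-\mathbb P(h+g\in H)|\le e^{C\Lambda}\omega .\tag{6}$$

*Step 4: The future depends on contrasts.* At a node $A_{\kappa+\delta}$ with $|\delta|<\tau$, the two halves along coordinate $j$ are unions of atoms. Let $u$ be the volume of either half relative to $A$. Let $v_{\delta,j}$ have entries $\sqrt{u_a/(2u)}$ on the half containing $x$, entries $-\sqrt{u_a/(2u)}$ on the other half, and zeros elsewhere. For each $\delta$, the vectors $v_0,v_{\delta,1},\dots,v_{\delta,d}$ are orthonormal.

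Let $F(y)$ be the increment produced by the next $\tau$ lists when (1) is replaced by $|\langle y,v_{\delta,j}\rangle|$. The function $F$ is even and depends only on the component of $y$ orthogonal to $v_0$. Specifying the winning coordinate and the sign of its contrast at each step partitions the space into at most $(2d)^\tau$ convex sets, on each of which $F$ is constant.

Except with probability $e^{C\Lambda}\omega$, every atom receives $Nu_a(1+O(\omega))$ draws and $\|G\|_2\le\omega^{-1/2}$. The square root of (1), divided by $\sigma(x)$, then equals
$$|\langle G,v_{\delta,j}\rangle|+O(\omega^{1/2}).$$
So the true increment equals $F(G)$ unless $|\langle G,v_{\delta,j}\pm v_{\delta,j'}\rangle|\lesssim\omega^{1/2}$ for some $\delta$, some $j\ne j'$ and some sign. By (6), these slabs have total probability at most $e^{C\Lambda}\omega^{1/2}$.

The variables $\langle h+g,v_0\rangle$ and $F(h+g)$ are independent. Apply (6) to the intervals of Step 2 and to their intersections with the convex sets above. Under our conditioning, this yields
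$$\sum_\delta\Big|\mathbb P\big(\kappa(t_i)=\kappa,\ \kappa(t_{i+1})=\kappa+\delta\big)-\mathbb P\big(\kappa(t_i)=\kappa\big)\,\mathbb P\big(F(h+g)=\delta\big)\Big|\le e^{C\Lambda}\omega^{1/2}.\tag{7}$$

*Step 5: The kernels.* Now condition only on $\mathcal J$ and the pattern, and set $h=0$ when $N$ is outside the range of Step 1. The lists that define $F$ are independent of $N$ and of $\{\kappa(t_i)=\kappa\}$. Let $\nu_i$ be the law of $F(g)$, which does not depend on $\kappa$. Let $Q_i(\kappa,\cdot)$ be the law of $F(h+g)$ given $\kappa(t_i)=\kappa$, and set it equal to $\nu_i$ if $\pi_i(\kappa)=0$.

The last list before $t_{i+1}$ is a uniform singleton independent of the others, which proves (i). Averaging (7) and summing over $\kappa$ proves (ii). Finally, $F$ is even, so Lemma A.2 and (5) give the first bound in (iii) with
$$\chi(\kappa)=C\rho\sum_{\kappa'\in\kappa+\{0,\dots,\lfloor\Lambda\rfloor\}^d}\xi(\kappa')^2\,1\{\xi(\kappa')^2>\Lambda\}$$
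for $|\kappa|\le s-\Lambda^2$, and $\chi=0$ otherwise. Lemma 2.1 gives $\sum_\kappa\chi(\kappa)\lesssim\Lambda^d\rho\ell$, which is the second bound. ∎

**Proof of Proposition 2.3.** Fix a regular pattern and a sample as in Lemma 2.2. Put $\chi_i=\sum_{|\kappa|=t_i}\chi(\kappa)$. Since $\sum_i\chi_i\le\zeta\ell$ and $r\asymp\ell$, averaging over $i_0\in[r/2,r]$ shows that some such index satisfies
$$\sum_{k<i_0}\frac{\chi_k}{i_0-k}\lesssim\zeta\log\ell .\tag{8}$$
We remove the large perturbations from time $i_0$ onwards. Put $Q_i^*=Q_i$ for $i<i_0$, and
$$Q_i^*(\kappa,\cdot)=\nu_i+\frac{\zeta}{\zeta+\chi(\kappa)}\big(Q_i(\kappa,\cdot)-\nu_i\big),\qquad i\ge i_0 .$$
The latter law is within $\zeta$ of $\nu_i$ and within $\chi(\kappa)$ of $Q_i(\kappa,\cdot)$. Let $\pi_i^*=\pi_1Q_1^*\cdots Q_{i-1}^*$. Telescoping gives
$$\pi_i^*=\pi_1\nu_1\cdots\nu_{i-1}+\sum_{k<i}\pi_k^*(Q_k^*-\nu_k)\nu_{k+1}\cdots\nu_{i-1}.$$

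The signed measure $Q_k^*(\kappa,\cdot)-\nu_k$ has total mass zero, and any two points of its support are joined by at most $\Lambda$ moves of the form $e_j-e_{j'}$. The convolution $\nu_{k+1}\cdots\nu_{i-1}$ has a multinomial factor with $i-k-1$ trials. By Lemma A.3 and $d\ge2$, both the $k$th summand and its first marginal are bounded pointwise in absolute value by
$$\frac{C\Lambda\big(\zeta+\chi_k1\{k<i_0\}\big)}{i-k}.$$
Using (8) and then (4), we obtain for every $i\ge i_0$
$$\max_\kappa\pi_i^*(\kappa)\lesssim\ell^{-(d-1)/2}+\Lambda^2\zeta,\qquad\max_z\pi_i^*\{\kappa_1=z\}\lesssim\ell^{-1/2}+\Lambda^2\zeta\lesssim\ell^{-1/2}.\tag{9}$$

The modified walk is therefore unlikely to meet the perturbations that were removed. A second telescoping gives
$$\|\pi_1Q_1\cdots Q_{r-1}-\pi_r^*\|_1\le\sum_{i_0\le i<r}\ \sum_{|\kappa|=t_i}\pi_i^*(\kappa)\chi(\kappa)\lesssim\zeta\sqrt\ell .$$
By Lemma 2.2(ii), $\|\pi_r-\pi_r^*\|_1\le C\zeta\sqrt\ell+o(\ell^{-d})$.

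Transport the measure $\min(\pi_r,\pi_r^*)$ to depth $s$ by the true conditional law of $\kappa(s)$ given $\kappa(t_r)$. The result is dominated by the law of $\kappa(s)$ given $\mathcal J$ and the pattern. The transport moves a shape by at most $2\Lambda^2$, so (9) gives the bounds in (ii) and (iii). Let $\pi'$ be the sum of these measures over regular patterns, weighted by the probabilities of the patterns. Then $\pi''=\pi-\pi'$ satisfies (i). ∎

**Proof of Lemma 2.4.** Condition on the pattern of resets. Let $t<s$ be zero or a reset time, and let $t'$ be the smaller of $s$ and the next reset time. Fix a box $A=A_\kappa$ with $|\kappa|=t$. Condition further on the drawn indices, the responses in $\mathcal J$, the lists before $t$, the set of observations in $A$, and the features of all other observations.

As in Step 2 above, this information determines whether the path reaches $A$, and by which route. The features in $A$ remain iid uniform. For each of them, record for every coordinate the number of further halvings that leave it with $x$. These numbers are iid geometric. Together with the later lists they determine the rest of the path, in a way that commutes with permutations of the coordinates.

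Hence, given the earlier path, $\kappa(t')-\kappa(t)$ has exchangeable coordinates, each with mean $(t'-t)/d$. The increments of $\kappa_j(t)-t/d$ between resets are thus martingale differences bounded by the gaps $t'-t$. The gaps have geometric tails, so the expected sum of their squares is $O(s)$. ∎

### 4.2 Proofs for Section 3

**Proof of Proposition 3.1.** Let $q=\bar p/(\bar p-1)$. Put $\psi(u)=u^2$ on $[0,1]$ and $\psi(u)=u^q$ for $u>1$. By Lemma A.4, after centering and rescaling we may assume
$$\log\mathbb E[e^{uZ}\mid X]\le\psi(|u|).$$
It suffices to bound upper tails, since the same argument applies to $-Z$. Fix $\mathcal J$ as in Proposition 2.3. By honesty, $w_i$ is linear in $\pi$, so we may write $w_i=w_i'+w_i''$ according to $\pi=\pi'+\pi''$.

*The part $\pi'$.* Put $K(y)=\sum_\kappa\pi'(\kappa)1\{y\in A_\kappa\}\le1$. Then $w_i'\le\rho K(X_i)$. With a large constant $C_1$, set
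$$z=\frac{\ell}{C_1\rho\,\ell^{(\bar p+1)/(2\bar p)}+\sqrt{\rho\ell\alpha}},\qquad a=z\rho\le\frac{\ell^{1/(2q)}}{C_1}.$$
Integrating first the responses and then the features gives
$$\log\mathbb E\exp\Big(z\sum_iw_i'Z_i\Big)\lesssim n\int\big(e^{\psi(aK(y))}-1\big)\,dy .\tag{10}$$
We claim that, for every $y$,
$$e^{\psi(aK(y))}-1\le2a^2\sum_{\kappa,\kappa'}\pi'(\kappa)\pi'(\kappa')\,1\{y\in A_\kappa\cap A_{\kappa'}\}\,2^{|\kappa_1-\kappa_1'|/2}.\tag{11}$$

If $aK(y)\le1$, the left side is at most $2a^2K(y)^2$, and (11) follows. Otherwise $K(y)>\ell^{-1/(2q)}\gg\Lambda^2/\sqrt\ell$. Put $t=c\sqrt\ell\,K(y)$ with $c$ small. By Proposition 2.3(iii), any interval of length $2t$ for $\kappa_1$ has $\pi'$-mass at most $K(y)/2$. The pairs of boxes that contain $y$ and satisfy $|\kappa_1-\kappa_1'|>t$ therefore have mass at least $K(y)^2/2$. So the right side of (11) is at least $2^{t/2}$. The left side is at most
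$$\exp(a^qK(y))\le\exp\big(C_1^{-q}\sqrt\ell\,K(y)\big)\le2^{t/2}$$
when $C_1$ is large. This proves (11).

Since $|\kappa|=|\kappa'|=s$, we have $|\kappa_1-\kappa_1'|\le|\kappa-\kappa'|/2$. By (2), (11) and Proposition 2.3(ii), the right side of (10) is at most
$$2na^22^{-s}\sum_{\kappa,\kappa'}\pi'(\kappa)\pi'(\kappa')2^{-|\kappa-\kappa'|/4}\lesssim z^2\rho\alpha\le\ell .$$
Chernoff's inequality gives $\sum_iw_i'Z_i\lesssim\ell/z$ w.o.p. This is $O(\Gamma(\bar p))$, because $\sqrt{\rho\ell\alpha}\le\Lambda^C(R_2+\rho\sqrt\ell)$.

*The part $\pi''$.* We have $w_i''\le\rho\eta$ and $\sum_iw_i''\le\eta$. Since $\psi(u)/u$ is increasing, $\sum_i\psi(zw_i'')\le\psi(z\rho\eta)/\rho$ for every $z>0$. Choose $z$ so that $\psi(z\rho\eta)=\rho\ell$. Then w.o.p.
$$\sum_iw_i''Z_i\lesssim\frac\ell z=\begin{cases}\eta\sqrt{\rho\ell},&\rho\ell\le1,\\ \eta(\rho\ell)^{1/\bar p},&\rho\ell>1.\end{cases}$$
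In the first case this is at most $\Lambda^C\rho\sqrt\ell+R_2$. In the second, $\eta\lesssim\Lambda^C\rho\sqrt\ell$ and $\rho\ell\le\ell^{1/(2q)}$, which gives the bound $\Lambda^C\rho\,\ell^{1/2+1/(2\bar pq)}$. Both are $O(\Gamma(\bar p))$, since $q>1$. ∎

**Proof of Theorem 3.2.** The forest is constant on each of the $2^{sd}=O(n^d)$ dyadic cubes of side $2^{-s}$, and $\mu$ oscillates by $O(n^{-c})$ on each. It therefore suffices to prove the bound w.o.p. at a fixed $x$. Since $R\to0$, condition (4) holds and $\ell/B\to0$. Write $\mathbb E_*$ and $\mathbb P_*$ for expectation and probability given both samples. Under $\mathbb P_*$ the trees are iid.

*Step 1: Non-empty leaves.* The sets $A_\kappa\setminus\bigcup_jA_{\kappa+e_j}$ with $|\kappa|=s$ are disjoint and have volume $2^{-s-d}$. Each contains at least $c/\rho$ observations from $\mathcal I$ in expectation. Call $\kappa$ *sparse* if its set contains less than half of the expected number.

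Put $k=\lceil1/(4\alpha)\rceil$. By a binomial lower tail bound for the union of $k$ of these sets, the probability that at least $k$ shapes are sparse is at most
$$(s+1)^{dk}e^{-ck/\rho}\le e^{-ck/(2\rho)}.$$
By (4), $k/\rho\gg\ell$. So w.o.p. the sparse shapes have $\pi$-mass at most $1/4+\eta\le1/2$. A leaf whose shape is not sparse receives a draw with probability at least $c$. Thus $\mathbb P_*(N(x)>0)\ge c$, and Hoeffding's inequality gives w.o.p.
$$B^{-1}\sum_b1\{N_b(x)>0\}\ge c.\tag{12}$$

For a function $Z$ of $(X,Y)$, let $[Z]_b$ be its mean over the $\mathcal I$-draws in $L_b(x)$, or zero if there are none. Then $\mathbb E_*[Z]_b=\sum_iw_iZ_i$. By (12), it remains to bound the averages over $b$ of $[\mu(X)-\mu(x)]_b$ and of $[\varepsilon]_b$.

*Step 2: The bias and the mean noise.* The variable $[\mu(X)-\mu(x)]_b$ is bounded. By (3), its mean under $\mathbb P_*$ is $O(n^{-c})$. By Hoeffding's inequality, its average over $b$ is w.o.p. $O(n^{-c}+R_3)$. Proposition 3.1 gives $|\mathbb E_*[\varepsilon]_b|\lesssim\Gamma(p)=R_1+\Lambda^CR_2$ w.o.p.

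To control the Monte Carlo fluctuation of $[\varepsilon]_b$, put $t_0=C_2(\log(1/\rho))^{1/p}$ with $C_2$ large. Write $\varepsilon^-=\varepsilon1\{|\varepsilon|\le t_0\}$ and $\varepsilon^+=\varepsilon-\varepsilon^-$.

*Step 3: Moderate errors.* The function $\phi(u)=u^2e^{|u|}$ is convex. Since $p>1$, we have $\mathbb E[\phi(\varepsilon^-)\mid X]\lesssim1$ and $\phi(\varepsilon^-)\le\phi(t_0)=\rho^{-o(1)}$. By (4), $\Gamma(2p)\le\rho^c$. Jensen's inequality and Proposition 3.1 with $\bar p=2p$ give w.o.p.
$$\mathbb E_*\phi([\varepsilon^-]_b)\le\sum_iw_i\phi(\varepsilon_i^-)\lesssim1+\rho^{-o(1)}\Gamma(2p)\lesssim1 .$$
The centered logarithmic moment generating function of $[\varepsilon^-]_b$ is consequently $O(z^2)$ for $|z|\le1$. Chernoff's inequality with $z=\pm R_3$ shows that its average over $b$ is w.o.p. within $O(R_3)$ of its mean.

*Step 4: Large errors.* Let $\mathcal C=\bigcup_{|\kappa|=s}A_\kappa$. Observations outside $\mathcal C$ have zero weight, and $n\lambda(\mathcal C)\lesssim\ell^d/\rho\le\rho^{-2d-1}$. For $C_2$ large,
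$$\mathbb E\big[e^{c_0|\varepsilon^+|^p/2}-1\mid X\big]\le\rho^{2d+2}\quad\text{and}\quad\mathbb E\big[|\varepsilon^+|\mid X\big]\le\rho .$$
Chernoff's inequality and Proposition 3.1, respectively, now give w.o.p.
$$\sum_{i\in\mathcal I:\,X_i\in\mathcal C}|\varepsilon_i^+|^p\le C_3\ell,\qquad\sum_iw_i|\varepsilon_i^+|\lesssim\Gamma(p).\tag{13}$$

Put $V_b=[\,|\varepsilon^+|\,]_b$ and $z=\gamma\log(1/\rho)/(C_3\ell)^{1/p}$, with $\gamma>0$ small. By (13), every observation in $\mathcal C$ has $e^{z|\varepsilon_i^+|}\le\rho^{-\gamma}$, and at most $(\gamma\log(1/\rho))^p$ of them have $z|\varepsilon_i^+|>1$. Using Jensen's inequality and $w_i\le\rho$,
$$\mathbb E_*e^{zV_b}-1\le\sum_iw_i\big(e^{z|\varepsilon_i^+|}-1\big)\lesssim z\Gamma(p)+\rho^{1-\gamma}(\log(1/\rho))^p .$$
Hence w.o.p.
$$B^{-1}\sum_bV_b\lesssim\frac\ell{Bz}+\Gamma(p)+\ell^{1/p}\rho^{1-2\gamma}.$$
The first term is $O(R_4)$. Since $(p+1)/(2p)>1/p$, for small $\gamma$ the last term is at most $R_1^{1-4\gamma}R_2^{4\gamma}\le R_1+R_2$.

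The average of $[\varepsilon^+]_b$ differs from its mean by at most $B^{-1}\sum_bV_b+\mathbb E_*V_1$. By (13), this is $O(R_4+\Gamma(p))$. Combining the four steps proves the theorem. ∎

**Proof of Theorem 3.3.** Let $\mathcal G$ be generated by everything except the responses in $\mathcal I$. Then $\mu=0$ and $\mathrm{RF}(x)=\sum_i\hat w_i(x)Y_i$. The weights are $\mathcal G$-measurable and satisfy
$$\hat w_i(x)\ge\frac1B\sum_b\frac{W_{b,i}1\{X_i\in L_b(x)\}}{N_b(x)},$$
where $W_{b,i}$ is the multiplicity of $i$ in tree $b$.

We use a form of Lévy's reflection argument. Suppose that, on a $\mathcal G$-event of probability at least $c$, there are at least $m^{1/4}$ points $x_a$ and disjoint index sets $E_a$, all $\mathcal G$-measurable, such that
$$\mathbb P\Big(\Big|\sum_{i\in E_a}\hat w_i(x_a)Y_i\Big|\ge u\ \Big|\ \mathcal G\Big)\ge m^{-1/4}.\tag{14}$$
These events are conditionally independent, so one of them occurs with conditional probability at least $1-e^{-1}$. The event that $a$ is the first to occur is unchanged when the signs of all $Y_i$ with $i\notin E_a$ are reversed. On that event, $|\mathrm{RF}(x_a)|\ge u$ with conditional probability at least $1/2$. Thus
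$$\mathbb P\Big(\sup_x|\mathrm{RF}(x)|\ge u\Big)\ge c(1-e^{-1})/2 .$$

We verify (14) for three values of $u$. We repeatedly use the fact that a $[0,1]$-valued variable with mean at least $c$ is at least $c/2$ with probability at least $c/2$. Below, $\delta>0$ is a sufficiently small constant.

By Lemma 2.4, there is $a_0>0$ such that, at every $x$, the leaf shape lies with probability at least $1/2$ in
$$\mathcal K=\Big\{\kappa:|\kappa|=s,\ \max_j|\kappa_j-s/d|\le a_0\sqrt s\Big\}.$$
This set has $O(\ell^{(d-1)/2})$ elements.

*Step 1: The terms $R_2$ and $R_3$.* Boxes with shapes in $\mathcal K$ have sides at most $m^{-1/(2d)}$. Take a grid of points $x_a$ with spacing $3m^{-1/(2d)}$, so that the number of points is of order $\sqrt m$. Let $E_a$ consist of the observations that, for some $b$, are drawn by tree $b$ and lie in $L_b(x_a)$, where this leaf has its shape in $\mathcal K$. These sets are disjoint, and
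$$\mathbb E[\#E_a]\lesssim H:=\min\{B,\ \ell^{(d-1)/2}/\rho\}.$$

The total weight of $E_a$ at $x_a$ is at least the proportion of trees whose leaf is non-empty with shape in $\mathcal K$. This proportion has mean at least $(1-e^{-k_0})/2$. So, with probability at least $c$, the set $E_a$ has weight at least $c$ and size at most $CH$. Consequently, with probability at least $c$, at least $m^{1/4}$ of the sets have both properties.

For such a set, the Paley–Zygmund inequality gives $\sum_{i\in E_a}\hat w_i(x_a)|Y_i|\ge c$ with conditional probability at least $c$. Condition on the absolute values and apply Lemma A.5 with $t=\delta\sqrt\ell$. This proves (14) with
$$u\asymp\min\{1,\sqrt{\ell/H}\}\asymp\min\{1,R_2+R_3\}.$$
If $B<\ell$, the theorem follows. Assume $B\ge\ell$ from now on.

*Step 2: The term $R_4$.* Put $j=1+\lfloor\delta\ell/\log(e/\rho)\rfloor\le B$. A given observation is drawn by each of the first $j$ trees with probability at least $(\rho/e)^j$. These events are pairwise negatively correlated, and $n(\rho/e)^j\ge mn^{-\delta}/e$. By Chebyshev's inequality, with probability at least $1/2$ there are at least $\sqrt m$ such observations.

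Condition on the drawn indices. For such an observation $i$, take the point $X_i$ and the set $\{i\}$. Let $O_b$ be the number of draws of other observations in $L_b(X_i)$. Its mean is at most $k_1$. By the inequalities of Jensen and Markov, with probability at least $1/2$,
$$\hat w_i(X_i)\ge\frac1B\sum_{b\le j}\frac1{1+O_b}\ge\frac j{B(1+2k_1)} .$$
With probability at least $c$, this holds for at least $m^{1/4}$ observations. Since $\mathbb P(Y>\delta\ell^{1/p})\ge m^{-1/4}$, we obtain (14) with $u\asymp j\ell^{1/p}/B\gtrsim R_4$.

*Step 3: The term $R_1$.* We may assume $R_1\ge\max\{R_2,R_4\}$. This implies $\rho\ge\ell^{-d}$ and $B\rho\ge1$. Consider the dyadic cubes of side $2^{-\lceil s/d+a_0\sqrt s\rceil}$. Their volume $v$ satisfies $v\lesssim1/m$, $nv\ge e^{-C\sqrt\ell}$ and $nv\to0$. A leaf with shape in $\mathcal K$ contains every such cube that it meets.

Let $k=\lfloor\delta\sqrt\ell\rfloor$, and let $Z$ count the cubes containing exactly $k$ observations from $\mathcal I$. Since $(1-v)^n\ge1/2$,
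$$\mathbb EZ\ge\frac1{2v}\binom nkv^k\ge\frac1{2v}\Big(\frac{nv}k\Big)^k\ge\sqrt m,\qquad\mathbb EZ^2\le\mathbb EZ+4(\mathbb EZ)^2 .$$

Condition on a given cube containing exactly $k$ specified observations, and let $x$ be its centre. A tree draws at least one of them with probability $\theta\asymp\min\{1,\rho k\}$. Call the tree *successful* if, in addition, its leaf at $x$ has shape in $\mathcal K$ and contains at most $2k_1$ draws of other observations. By honesty and Markov's inequality, a tree is successful with probability at least $\theta/4$.

The proportion of successful trees has second moment at most $\theta^2+\theta/B\lesssim\theta^2$. By the Paley–Zygmund inequality, with probability at least $c$ the $k$ observations therefore have total weight at least $c\theta$ at $x$.

Let $Z'\le Z$ count the cubes for which this happens. Then $\mathbb EZ'\ge c\,\mathbb EZ$ and $\mathbb EZ'^2\lesssim(\mathbb EZ)^2$, so $Z'\ge m^{1/4}$ with probability at least $c$. In any one of these cubes, all $k$ responses exceed $\ell^{1/(2p)}$ with probability at least $(ce^{-C\sqrt\ell})^k\ge m^{-1/4}$. This proves (14) with $u\asymp\theta\ell^{1/(2p)}\gtrsim\min\{1,R_1\}$. ∎

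**Proof of Theorem 3.4.** Condition (iii) says that $R_1,R_3,R_4\to0$. For $d\ge2$, $R_1\to0$ implies $R_2\le\ell^{-1/(4p)}$ eventually. So the bound in Theorem 3.2 tends to zero, and the Borel–Cantelli lemma gives (ii), however the forests for different $n$ are coupled. Clearly (ii) implies (i). If (iii) fails, then $R$ stays away from zero along a subsequence, and Theorem 3.3 contradicts (i). ∎

## 5 Discussion and further work

We have characterised uniform consistency for a class of greedy honest forests in which every tree is inconsistent. The subsample threshold is the same in all dimensions $d\ge2$ and for every law of the candidate lists allowed by Assumption 2. In particular, choosing coordinates greedily does not change it. It does depend on the tails of the errors, moving from $n/\log n$ towards $n/\sqrt{\log n}$ as $p$ increases.

Several questions remain. Our cuts are at midpoints, which keeps the number of boxes around a point polylogarithmic and makes the conditioning in Lemma 2.2 possible. We have not proved the result for CART with freely chosen thresholds. The factor $(\log\log n)^C$ in Theorem 3.2 comes from the last levels of the tree, where the Gaussian approximation is not used. It does not affect Theorem 3.4, and we do not know whether it is needed. For bounded responses our results allow $m=n/(\log n)^a$ for every $a>1/2$, but they do not settle the endpoint. Finally, the Efron bootstrap $m=n$ with slowly growing leaves lies outside Proposition 2.3, since the common data then influence each split at order one.

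## References

[1] S. Athey, J. Tibshirani and S. Wager. Generalized random forests. *Ann. Statist.* 47 (2019), 1148–1178.

[2] V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113 (2003), 385–402.

[3] J. Bettinger, F. Portier and A. Saumard. Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.

[4] G. Biau. Analysis of a random forests model. *J. Mach. Learn. Res.* 13 (2012), 1063–1095.

[5] M. Bladt and R. F. Lemvig. Consistency of honest decision trees and random forests. arXiv:2601.14991.

[6] L. Breiman. Random forests. *Machine Learning* 45 (2001), 5–32.

[7] M. D. Cattaneo, J. M. Klusowski and P. M. Tian. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

[8] D. Chetverikov, A. Shaikh and D. Wilhelm. Inconsistency of deep random forests. arXiv:2612.06569.

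[9] F. Comets and O. Zeitouni. A law of large numbers for random walks in random mixing environments. *Ann. Probab.* 32 (2004), 880–914.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[11] J. M. Klusowski. Sharp analysis of a simple model for random forests. *Proc. AISTATS*, PMLR 130 (2021), 757–765.

[12] Y. Lin and Y. Jeon. Random forests and adaptive nearest neighbors. *J. Amer. Statist. Assoc.* 101 (2006), 578–590.

[13] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* 109 (1990), 517–522.

[14] G. F. Lawler and V. Limic. *Random Walk: A Modern Introduction.* Cambridge University Press, 2010.

[15] N. Neumeyer, J. Rabe and M. Trabs. Asymptotic confidence bands for centered purely random forests. arXiv:2511.13199.

[16] D. M. Ritzwoller and V. Syrgkanis. Order-explicit linearization of high-dimensional U-statistics. arXiv:2405.07860.

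[17] E. Scornet, G. Biau and J.-P. Vert. Consistency of random forests. *Ann. Statist.* 43 (2015), 1716–1741.

[18] S. Wager and S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113 (2018), 1228–1242.

[19] S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

[20] Y. Zhang, W. Ji and J. Bradic. Adaptive split balancing for optimal random forest. arXiv:2402.11228.

## Appendix A: Additional results

### A.1 Gaussian comparisons

Let $g$ be a standard Gaussian vector in $\mathbb R^D$.

**Lemma A.1 (Bentkus [2]).** If $U_1,\dots,U_N\in\mathbb R^D$ are iid with mean zero and identity covariance, then for every convex Borel set $H$,
$$\Big|\mathbb P\Big(N^{-1/2}\sum_iU_i\in H\Big)-\mathbb P(g\in H)\Big|\le\frac{400D^{1/4}\,\mathbb E\|U_1\|_2^3}{\sqrt N}.$$

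**Lemma A.2 (Even functions).** If $F(-y)=F(y)$ for all $y$, the laws of $F(h+g)$ and $F(g)$ are at $L^1$ distance at most $2\|h\|_2^2$.

*Proof.* We may assume $\|h\|_2\le1$. By evenness, the law of $F(h+g)$ is unchanged if $h$ is given a random sign. The resulting Gaussian mixture has density $e^{-\|h\|_2^2/2}\cosh\langle h,\cdot\rangle$ relative to the law of $g$. The second moment of this density is $\cosh(\|h\|_2^2)$. By the Cauchy–Schwarz inequality, the distance is at most $(\cosh(\|h\|_2^2)-1)^{1/2}\le\|h\|_2^2$. ∎

### A.2 Bounds for independent sums

The next lemma is a standard local estimate for lattice walks; see [14, Chapter 2] for the method.

**Lemma A.3 (Multinomial smoothing).** Let $d\ge2$, and let $P_k$ be the law of a sum of $k$ independent uniform elements of $\{e_1,\dots,e_d\}$. Uniformly in $\kappa\in\mathbb Z^d$,
$$P_k(\kappa)\lesssim(k+1)^{-(d-1)/2},\qquad|P_k(\kappa+e_j)-P_k(\kappa+e_{j'})|\lesssim(k+1)^{-d/2}.$$
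The first marginal has point masses $O((k+1)^{-1/2})$, and its consecutive point masses differ by $O((k+1)^{-1})$. These bounds persist under convolution with any probability law on $\mathbb Z^d$.

*Proof.* Drop the last coordinate. The characteristic function of one step has modulus at most $e^{-c\|\theta\|_2^2}$ on $[-\pi,\pi]^{d-1}$. Fourier inversion gives the first bound. Taking a difference inserts a factor $O(\|\theta\|_2)$, which gives the second. The marginal is treated in the same way in dimension one. Convolution averages translates, so it preserves the bounds. ∎

**Lemma A.4 (Sub-Weibull moment generating functions).** Let $1<p<\infty$ and $q=p/(p-1)$. Put $\psi(u)=u^2$ on $[0,1]$ and $\psi(u)=u^q$ for $u>1$. If $\mathbb Ee^{|Z|^p}\le2$, then $\log\mathbb Ee^{u(Z-\mathbb EZ)}\le\psi(C|u|)$ for all $u$, where $C$ depends only on $p$.

*Proof.* Taylor's formula gives the bound $Cu^2$ for $|u|\le1$. Young's inequality gives $C|u|^q$ for $|u|>1$. Finally, $C\psi(|u|)\le\psi(C|u|)$ for $C\ge1$, because $\psi(u)/u$ is increasing. ∎

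**Lemma A.5 (Lower bound for Rademacher sums).** There is an absolute constant $C$ such that, for $v\in\mathbb R^k$, independent uniform signs $r_i$ and $t>0$,
$$\mathbb P\Big(\sum_ir_iv_i\ge C^{-1}\|v\|_1\min\{1,t/\sqrt k\}\Big)\ge C^{-1}e^{-Ct^2}.$$

*Proof.* Montgomery-Smith [13] proves this inequality with $\|v\|_1\min\{1,t/\sqrt k\}$ replaced by $\inf\{\|v'\|_1+t\|v''\|_2:v=v'+v''\}$. Since $\|v''\|_2\ge\|v''\|_1/\sqrt k$, this infimum is at least $\|v\|_1\min\{1,t/\sqrt k\}$. ∎
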